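# When Does a Fast-Mixing Model Have a Tractable Likelihood?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gibbs sampler that restarts with probability $\epsilon$ mixes in $O(1/\epsilon)$ steps, and its stationary distribution has been proposed as a model family to be trained by maximum likelihood. We ask when this likelihood can be computed, and find a sharp threshold in $\epsilon$. For Ising models with uniform restarts, the likelihood and its gradient can be approximated in polynomial time whenever $\epsilon\ge 1/2$. For every fixed $\epsilon<1/2$, approximating either is NP-hard, as is maximizing the likelihood over a single parameter. Hardness persists when the coupling matrix has polynomially small Frobenius norm, so that the underlying Ising model is easy, and evaluation stays hard on data drawn from that Ising model. For weakly coupled models with fields bounded by $B$, the threshold is exactly $(1-e^{-2B})/2$.

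## 1 Introduction

In graphical models, rapid mixing is usually taken to mean that inference is easy. Steinhardt and Liang (2015) built a model family around this principle. Given a transition kernel $A_\theta$ and a simple distribution $u$, their *strong Doeblin chain* follows $A_\theta$ with probability $1-\epsilon$ and otherwise restarts from $u$. The model is its stationary distribution,

$$p_\theta=\epsilon\sum_{j\ge0}(1-\epsilon)^jA_\theta^j u. \tag{1}$$

An exact sample from $p_\theta$ takes $O(1/\epsilon)$ expected steps. For learning, they estimate $\nabla\log p_\theta(y)$ by importance sampling, at the same cost per sample. They note that this estimate is biased at finite sample sizes and can have high variance.

In this paper we ask whether any algorithm can do the job: *how often must a chain restart for its likelihood to be tractable?* We study the basic case where $u$ is uniform on $\{\pm1\}^n$ and $A_\theta$ is the Gibbs sampler of an Ising model $\pi_\theta$ with couplings $J$ and fields $b$.

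There are two natural guesses. One is that constant $\epsilon$ suffices, since the chain then mixes in constant time. The other is that weak coupling suffices. Indeed, $\pi_\theta$ is tractable for all fields when the eigenvalues of $J$ lie in an interval of fixed length less than one (Eldan et al., 2022), and this constant is sharp (Galanis et al., 2024).

Both guesses are false, even when combined. Restarting an easy chain from an easy distribution can produce an intractable likelihood. The table summarizes our results, with $\epsilon^*(B)=(1-e^{-2B})/2$ and $c>0$ a small constant.

| Models and outputs | Polynomial time | Hard |
|---|---|---|
| all $\theta$, all $y$ | $\epsilon\ge\frac12-O(\sqrt{\log n/n})$ | $\epsilon\approx\frac12-n^{-\gamma}$, $0<\gamma<\frac12$ |
| $\lVert J\rVert_F\le n^{-c}$, $\lVert b\rVert_\infty\le B$, all $y$ | fixed $\epsilon>\epsilon^*(B)$ | $n^{-O(1)}\le\epsilon\le\epsilon^*(B)-\gamma$ |
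| $\lVert J\rVert_F\le n^{-c}$, $y\sim\pi_\theta$ | $\epsilon\ge\frac12$ or $\epsilon\le n^{-1-\gamma}$ | $n^{-1+\gamma}\le\epsilon\le\frac12-\gamma$ |

Hardness proofs for Ising models usually rely on gadgets with two equilibrium phases, which are unavailable at such weak coupling. Our reduction amplifies interactions over *time*. We arrange that the observed final state is overwhelming evidence that certain spins flipped very many times. Each flip tests a constraint very weakly, and together the flips enforce it.

Our contributions are as follows. We locate the threshold in a simple example (Section 2). We show that it is the computational threshold and determine the width of the transition at $1/2$ (Section 3). The main ingredient is a hardness result for weakly coupled Gibbs samplers at a fixed time (Section 3.1). Above the threshold, we give exactly unbiased gradient estimators (Section 4).

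## 2 A Doeblin Family of Ising Models

Let $\theta=(J,b)$, where $J$ is symmetric with zero diagonal. Define

$$\pi_\theta(y)\propto e^{\mathcal E(y)},\qquad \mathcal E(y)=\tfrac12y^\top Jy+b^\top y,\qquad h_i(y)=b_i+\sum_jJ_{ij}y_j .$$

Put $\sigma(z)=(1+\tanh z)/2$. The kernel $A_\theta$ chooses a uniform site $i$ and gives it the value $x\in\{\pm1\}$ with probability $\sigma(xh_i)$. We allow $\epsilon=\epsilon(n)$ to be any rational sequence computable in time $\mathrm{poly}(n)$.

A *run* consists of a uniform starting state followed by a geometric number of updates, as in (1). The *posterior* is the law of the run given that it ends at $y$. As Steinhardt and Liang observe, $\nabla\log p_\theta(y)$ is the posterior mean of the *score*, the sum of $\nabla_\theta\log\sigma(xh_i)$ over the updates.

Runs of length zero give $p_\theta(y)\ge\epsilon2^{-n}$. The posterior probability of $j$ or more updates is therefore at most $2^n(1-\epsilon)^j/\epsilon$. It follows that the posterior variance of the score, and the first two derivatives of $\log p_\theta(y)$, are bounded by $\mathrm{poly}(n,1/\epsilon)$.

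It is convenient to work in continuous time. Let $X(0)$ be uniform, and update each site at the rings of its own rate-one Poisson clock. Then

$$p_\theta(y)=\int_0^\infty\lambda e^{-\lambda t}\,\mathbb P[X(t)=y]\,dt,\qquad \lambda=\frac{n\epsilon}{1-\epsilon}. \tag{2}$$

**Simple example.** Take $J=0$ and $b_i=B$ for all $i$, and let $\mathbf 1$ be the all-plus state. By (2),

$$2^np_\theta(\mathbf 1)=\lambda\int_0^\infty\exp\Big(n\Big[\log\big(1+(1-e^{-t})\tanh B\big)-\frac{\epsilon t}{1-\epsilon}\Big]\Big)dt .$$

The bracket is concave, and its slope at zero is positive exactly when $\epsilon<\epsilon^*(B)$. Above this value, the posterior concentrates near $t=0$. Below it, the posterior concentrates near a positive time. The runs that explain the observation then have $\Theta(n)$ updates, although typical runs have $O(1)$.

## 3 Computational Properties

We now show that this change in the posterior is also a change in complexity. We explain the ideas here and give full proofs in the appendices. Randomized approximation algorithms must succeed with probability $3/4$.

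We begin with the tractable side, where we count exact arithmetic operations and coin flips.

**Theorem 1.** *An exact posterior sample, and hence an unbiased estimate of $\nabla\log p_\theta(y)$, can be drawn in the following expected times.*

*(a) Time $\mathrm{poly}(n)/(1-(1-\epsilon)\Gamma)^2$ if $(1-\epsilon)\Gamma<1$, where $\Gamma=1+\tanh\|b\|_\infty+\|J\|_{\rm op}$.*

*(b) Time $\mathrm{poly}(n)\,e^{8\delta^2n}$ for every $\theta$, if $\epsilon\ge\frac12-\delta$ and $0\le\delta\le\frac14$.*

*In both cases, $p_\theta(y)$ can be estimated to relative error $\xi$ at $O(\xi^{-2})$ times this cost.*

If $\|b\|_\infty\le B$ and $\|J\|_{\rm op}\to0$, part (a) covers every fixed $\epsilon>\epsilon^*(B)$. Our main result is the converse.

**Theorem 2.** *Fix $B>0$ and $\epsilon_0<\epsilon^*(B)$, and suppose $n^{-O(1)}\le\epsilon\le\epsilon_0$. There is $c>0$ such that, unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm performs any of the following tasks for all models with $\|b\|_\infty\le B$ and $\|J\|_F\le n^{-c}$:*

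*(a) estimate $\log p_\theta(y)$ to additive error $n^c$;*

*(b) estimate $\nabla\log p_\theta(y)$ to Euclidean error $n^c$;*

*(c) given $y$ and a line segment of such models, find a point whose log-likelihood is within $n^c$ of the maximum on the segment.*

Since $\epsilon^*(B)\to1/2$ as $B\to\infty$, every fixed $\epsilon<1/2$ is hard. By averaging, part (b) also rules out polynomial-time gradient estimators with polynomial variance and bias at most $n^c/2$. So no choice of proposal distribution can make importance sampling efficient in general.

One might suspect that the hard outputs $y$ are artificial. When fields are unrestricted, they can be samples from the Ising model itself.

**Theorem 3.** *Fix $\gamma>0$. Draw $y\sim\pi_\theta$, and include this draw in the success probability.*

*(a) If $n^{-1+\gamma}\le\epsilon\le\frac12-\gamma$, then tasks (a) and (b) of Theorem 2 remain hard for models with $\|J\|_F\le n^{-c}$, for some $c=c(\gamma)>0$.*

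*(b) If $\epsilon\le n^{-1-\gamma}$ and $\|J\|_F\le\frac12$, then $\log p_\theta(y)$ can be estimated to error $o(1)$ in polynomial time.*

For such data, the problem goes from easy to hard and back to easy as $\epsilon$ decreases. The second easy phase begins when the base chain has time to mix between restarts.

Finally, the running time in Theorem 1(b) is essentially optimal near the threshold.

**Theorem 4.** *Fix $0<\gamma<\frac12$, and let $\delta=1/\lceil n^\gamma\rceil$ and $\epsilon=\frac12-\delta$. Over all Ising models, approximating $p_\theta(y)$ within a factor $e^{\delta^2n/3}$ is NP-hard. If $\gamma\ge\frac25$, it cannot be done in time $\exp(o(\delta^2n/\log n))$ unless the randomized exponential time hypothesis fails.*

The transition at $1/2$ thus has width $n^{-1/2+o(1)}$. The proof is a direct reduction that uses strong couplings. Theorems 2 and 3 need the following construction.

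### 3.1 Weakly coupled chains at a fixed time

We reduce from positive 1-in-3 SAT, which is NP-complete (Schaefer, 1978). Each clause lists three distinct variables, of which exactly one must be true. Let $m$ be the total number of variables and clauses, which we may assume is large.

A positive function $Z$ on $[0,1]$ *encodes* the formula if, for some $R=\Theta(m^2)$, the function $\ell(s)=\log(Z(s)/Z(0))$ satisfies

$$\begin{aligned}\ell(s)&=Rs+O(m)&&\text{if the formula is satisfiable,}\\ \ell(s)&\le Rs-m^3s^2+O(m)&&\text{otherwise.}\end{aligned} \tag{3}$$

**Proposition 5.** *Fix rational $T\in(0,1]$ and $B>0$. From a formula we can construct, in polynomial time, an affine family $\theta(s)$, $s\in[0,1]$, of Ising models on $r=\mathrm{poly}(m)$ spins such that $Z(s)=\mathbb P_{\theta(s)}[X(T)=\mathbf 1]$ encodes the formula. The family satisfies $\|J\|_F\le m^{-1/2}$ and $\|\theta(1)-\theta(0)\|_2\le\sqrt m$. We can also require either one of the following, for all $s$:*

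*(I) $\|b\|_\infty\le B$;*

*(II) $h_i(\mathbf 1)\ge m/2$ for all $i$.*

The construction starts from the identity $2\sigma(z)=e^z\operatorname{sech}z$. Along a trajectory, the factors $e^z$ telescope, while the factors $\operatorname{sech}z$ accumulate. We give each clause a spin whose local field is tiny, and vanishes exactly when the clause holds. If that spin flips often enough, a violated clause incurs a large penalty.

Three layers of auxiliary spins force the flips.

1. *Sensors* are observed at $+1$ at time $T$. Collectively, they are evidence that each clause spin oscillated rapidly. This requires time-dependent fields.
2. *Switches* synthesize those fields from fields that are affine in $e^{-t}$.
3. *Timers* synthesize the affine fields from constant ones.

In each layer, $N$ spins with couplings of order $K/N$ have a total effect of order $K$, but they add only order $K^2/N$ to $\|J\|_F^2$. To pass from a fixed time to the Doeblin model, we append isolated spins that concentrate the integral (2) at $T$, as in the simple example.

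## 4 Learning above the Threshold

For stochastic gradient ascent, it suffices to sample a run from the posterior and return its score. Ordinary forward runs almost never end at $y$. However, a run ending at $y$ must already agree with $y$ at every site that it never visits. We build this into the proposal and reweight the sequence of sites to compensate.

**Algorithm 1** (unbiased estimate of $\nabla\log p_\theta(y)$).

1. Draw a site sequence $(i_1,\dots,i_j)$ with probability proportional to $(1-\epsilon)^jn^{-j}2^D$, where $D$ is its number of distinct sites.
2. Initialize the visited sites uniformly, and all other sites according to $y$.
3. Perform Gibbs updates at $i_1,\dots,i_j$.
4. If the final state is $y$, return the score of the run. Otherwise go back to step 1.

This algorithm gives Theorem 1(b). Its sampling guarantee holds for a single-site Gibbs sampler with arbitrary features on binary variables. For Theorem 1(a), we instead grow the run backwards from $y$. Appendix B analyzes both samplers.

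## 5 Discussion

Restarts control the cost of sampling from a Doeblin model. We have shown that they control the cost of its likelihood only above a sharp threshold, and that no constant bound on the spectral norm of $J$ helps below it.

Some questions remain. Our hard instances have spins with large row sums $\sum_j|J_{ij}|$, and we do not know whether hardness persists when all row sums are below one. We have not optimized $c$. We also make no hardness claim for data drawn from $p_\theta$ itself, or for estimators other than maximum likelihood.

**Related work.** The model family, formula (1) and the score identity come from Steinhardt and Liang (2015). The closest hardness results concern equilibrium Ising models. Galanis et al. (2024) prove NP-hardness when the spectral width of $J$ exceeds one, and Risteski and Vuong (2026) find the same threshold for learning to sample. Our instances have spectral width tending to zero.

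Sturlaugson and Sheppard (2014) show that approximate inference is NP-hard in general continuous-time Bayesian networks, whose transition rates can be designed freely. Proposition 5 gives hardness for a reversible, rapidly mixing Gibbs sampler that starts from the uniform distribution and is observed once.

Conditioning on the present state of a spin system can cause a phase transition in its past. This is the mechanism behind the Gibbs–non-Gibbs transitions of van Enter et al. (2002), and our construction is a computational relative of it. Integrating out many weakly coupled variables is an old idea in physics (Feynman and Vernon, 1963). Working backwards from a target state is standard for PageRank (Andersen et al., 2007), of which (1) is an instance.

## A Proofs

Implied constants may depend on $T$, $B$, $\gamma$ and the assumed bounds on $\epsilon$. They never depend on $s$ or on the formula. We write $Z\simeq Z'$ if $\log(Z(s)/Z'(s))$ varies by $O(1)$ over $s\in[0,1]$. This relation preserves (3).

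### A.1 Integrating out auxiliary spins

We allow fields $b_i(t)$ that depend on $t\in[0,T]$, where $T\le1$. Paths are right-continuous. Any system of $r$ spins satisfies

$$\mathbb P[X(T)=\mathbf 1]\ge(2e)^{-r}, \tag{4}$$

since it may start at $\mathbf 1$ and never ring.

For a single spin in a deterministic field $h:[0,T]\to[-\infty,\infty]$, define

$$q(h)=\mathbb P[X(T)=1]=\tfrac12e^{-T}+\int_0^Te^{t-T}\sigma(h(t))\,dt,\qquad M_h(t)=\mathbb E[X(t)\mid X(T)=1].$$

Since $q(h)\ge1/(2e)$, the function $M_h$ is $O(1)$-Lipschitz. Two spins in fields $h$ and $h'$ can be coupled so that their paths differ with probability at most $\int|\sigma(h)-\sigma(h')|$. Therefore

$$|\log q(h)-\log q(h')|+\|M_h-M_{h'}\|_\infty=O\Big(\int_0^T|\sigma(h)-\sigma(h')|\,dt\Big). \tag{5}$$

Taylor expansion gives

$$\log q(h+\xi)=\log q(h)+\frac1{2q(h)}\int_0^Te^{t-T}\operatorname{sech}^2(h(t))\,\xi(t)\,dt+O(\|\xi\|_\infty^2). \tag{6}$$

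Now split a system into a *core* of $r$ spins, indexed by $i$, and a *bath*, indexed by $a$, with no couplings inside the bath. A core history $\omega$ records the initial values, ring times and assigned values of the core spins. It determines the bath fields $h_a^\omega(t)=b_a(t)+\sum_iJ_{ia}X_i(t)$. Put $G(\omega)=\prod_aq(h_a^\omega)$.

**Lemma 6.** *Let $L\ge1$, $F=20(r+L)$ and $\zeta=1/(40F^2)$. Suppose that there are fields $\hat b_i(t)$ such that, for all $i,t,\omega,\omega'$:*

*(i) $G(\omega)\le e^LG(\omega')$;*

*(ii) $\sum_aJ_{ia}^2\le\zeta^2$;*

*(iii) $\big|b_i(t)+\sum_aJ_{ia}M_{h_a^\omega}(t)-\hat b_i(t)\big|\le\zeta$.*

*Then $Z=\mathbb P[X(T)=\mathbf 1]$ is within a factor $2$ of $\hat Z=\hat{\mathbb E}[G;\,X(T)=\mathbf 1]$, where $\hat{\mathbb E}$ refers to the core alone with fields $\hat b$.*

*Proof.* Let $\mathbb P_0$ be the law of histories when all couplings and fields vanish. The density of the true law with respect to $\mathbb P_0$ is the product of $2\sigma(X_j(\tau)h_j(\tau))$ over all sites $j$ and their ring times $\tau$.

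Fix $\omega$. The factors belonging to bath spin $a$, restricted to $X_a(T)=1$, have total mass $q(h_a^\omega)$. After normalization, they give the law of a spin in field $h_a^\omega$ conditioned to end at $1$. Let $\mathbb E^\omega$ denote the product of these laws. Then

$$Z=\mathbb E_0\Big[G(\omega)\,\mathbb E^\omega\prod_{\text{core rings }(i,\tau)}2\sigma\big(X_i(\tau)(\hat h_i(\tau)+\xi_i(\tau))\big);\ X_{\rm core}(T)=\mathbf 1\Big].$$

Here $\hat h_i$ is the local field in the core alone, and $\xi_i=b_i+\sum_aJ_{ia}X_a-\hat b_i$. The same formula with $\xi=0$ gives $\hat Z$.

Let $G^*=\sup G$. By (i) and (4), $\hat Z\ge G^*e^{-F/10}$. The number $\nu$ of core rings is Poisson with mean at most $r$. Histories with $\nu>F$ therefore contribute at most

$$G^*2^{-F}\,\mathbb E_04^\nu\le G^*2^{-F}e^{3r}\le G^*e^{-F/2}\le\hat Z/100$$

to either $Z$ or $\hat Z$.

Suppose $\nu\le F$. By (ii), (iii) and Hoeffding's inequality, $|\xi_i(\tau)|\le(F+1)\zeta$ at every core ring, except with probability at most $2Fe^{-F^2/2}$. Since $F\ge40$, this exception contributes at most $G^*2^F\cdot2Fe^{-F^2/2}\le\hat Z/100$ to either quantity. Outside it, the two products differ by a factor of at most $e^{2F(F+1)\zeta}\le e^{1/10}$, because $\log\sigma$ is 2-Lipschitz. ∎

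The hypotheses have three further consequences, which we use below.

- The bath adds at most $2r\zeta^2\le r^{-3}$ to $\|J\|_F^2$.
- The core contributes at most $r\zeta\le1$ to the local field of a bath spin.
- At time $T$ in state $\mathbf 1$, each core spin has local field within $\zeta$ of its value in the core alone. This follows from (iii) and $M_h(T)=1$.

**Lemma 7.** *Take a core of $r$ spins with fields $\hat b_i$, at most three functions $\beta_g(t)$, and numbers $\mu_{ig}$ bounded in absolute value by $\mu\ge1$. For each $g$, add $N$ bath spins with field $\beta_g$ and coupling $2q(\beta_g)\mu_{ig}/N$ to core spin $i$. Give core spin $i$ the field*

$$b_i=\hat b_i-\sum_g2q(\beta_g)\mu_{ig}M_{\beta_g}.$$

*If $N\ge C(r\mu)^6$ for a large constant $C$, then Lemma 6 applies, and*

$$Z=e^{O(1)}\prod_gq(\beta_g)^N\cdot\hat{\mathbb E}\Big[\exp\Big(\sum_i\int_0^T\kappa_iX_i\,dt\Big);X(T)=\mathbf 1\Big],$$

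*where $\kappa_i(t)=e^{t-T}\sum_g\mu_{ig}\operatorname{sech}^2\beta_g(t)$.*

*Proof.* The core changes each bath field by at most $2r\mu/N$. By (6),

$$\log G=N\sum_g\log q(\beta_g)+\sum_i\int_0^T\kappa_iX_i\,dt+O(r^2\mu^2/N).$$

So (i) holds with $L=O(r\mu)$, and then $\zeta=\Omega((r\mu)^{-2})$. The left side of (ii) is $O(\mu^2/N)$. By (5), the left side of (iii) is $O(r\mu^2/N)$. Both conditions hold when $C$ is large. ∎

### A.2 Proof of Proposition 5

**Step 0: a weighted system that encodes the formula.** Set

$$\eta=\frac s{8m},\qquad k=64m^5,\qquad K=k^3.$$

Let $f(t)=\sin(4\pi kt/T)$ on $[0,T/2]$, an interval of $k$ periods, and let $f=0$ afterwards.

Create one spin for each variable and each clause. A clause spin has field $\eta$, and coupling $\eta$ to each of its three variables. Its local field $\eta(1+x_1+x_2+x_3)$ is zero if exactly one variable is $+1$. Otherwise it has magnitude at least $2\eta$. Also create $m^3$ isolated *reward* spins with field $\eta$. Finally, add $\Delta(t)=m(2t/T-1)_+$ to the field of every spin. Define

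$$\Phi=\exp\Big(K\sum_{\text{clause spins }i}\int_0^TfX_i\,dt\Big),\qquad Y(s)=\mathbb E_s[\Phi;\,X(T)=\mathbf 1].$$

We claim that $Y$ encodes the formula.

By (6), the reward spins contribute $Rs+O(m)$ to $\log(Y(s)/Y(0))$, with $R=\Theta(m^2)$. Here we use that $\Delta=0$ on $[0,T/2]$.

Consider the remaining $m$ spins. Their local fields are always at least $-1$. From any state at time $T/2$, they reach $\mathbf 1$ at time $T$ with probability at least $e^{-O(m)}$, since each may ring exactly once and choose $+1$. As $\Phi$ depends only on $[0,T/2]$, dropping the final condition changes their contribution by a factor $e^{O(m)}$.

On $[0,T/2]$, compare their path law with the *free* law, in which spins start uniformly and flip independently at rate $1/2$. The density is

$$\exp\Big(\frac12\sum_i\int_0^{T/2} X_i\tanh h_i\,dt\Big)\prod_{\text{flips }(i,\tau)}e^{X_i(\tau)h_i(\tau)}\operatorname{sech}h_i(\tau).$$

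The first exponent is $O(1)$ because $\sum_i|h_i|\le7m\eta$. Each term $X_i(\tau)h_i(\tau)$ is half the change in $\mathcal E$ at that flip. These terms telescope to $O(1)$, because $|\mathcal E|\le4m\eta$. Let $Q$ be the free law reweighted by $\Phi$ and normalized. We obtain

$$\log\frac{Y(s)}{Y(0)}=Rs+\log\mathbb E_Q\Pi+O(m),\qquad \Pi=\prod_{\text{flips }(i,\tau)}\operatorname{sech}h_i(\tau)\le1. \tag{7}$$

Under $Q$, the spins are independent and the variable spins are free.

Suppose the formula is satisfiable. With $Q$-probability at least $(2e)^{-m}$, the variable spins start at a satisfying assignment and never flip. Then $\Pi=1$, which gives the first line of (3).

Suppose it is unsatisfiable. We first show that every clause spin is very likely to flip in every period. Let $I=\int|f|=T/\pi$. A path that is constant during some period has $\int fX\le I-I/k$.

For comparison, consider paths that start at $+1$, flip once within time $1/K$ after each zero of $f$ in $(0,T/2)$, and flip nowhere else. They have free probability at least $(2K)^{-2k}/(2e)$, and they satisfy $K\int fX\ge KI-4k$. Hence the $Q$-probability that some clause spin misses a period is at most

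$$2em\,(2K)^{2k}e^{4k-KI/k}\le e^{-k}.$$

Let $\nu$ count the flips of variable spins. It is Poisson with mean at most $m$. In at least $k-\nu$ periods, the assignment is constant and so violates a fixed clause. A flip of that clause spin contributes a factor of at most $\operatorname{sech}(2\eta)\le e^{-\eta^2}$ to $\Pi$. Thus

$$\mathbb E_Q\Pi\le e^{-k}+e^{-\eta^2k}\,\mathbb Ee^{\eta^2\nu}\le3e^{-m^3s^2}.$$

With (7), this gives the second line of (3).

**Step 1: sensors.** On $[0,T/2]$, define $\beta_\pm(t)>0$ by

$$\operatorname{sech}^2\beta_\pm(t)=\tfrac12\pm\tfrac14e^{-t}f(t).$$

On $[T/2,T]$, let both functions equal their common value at $T/2$ plus $\Delta(t)$. Apply Lemma 7 to the system of Step 0, with $\mu_{i\pm}=\pm2e^TK$ for clause spins and $\mu_{i\pm}=0$ otherwise. Then $\kappa_i=Kf$ for clause spins and $\kappa_i=0$ otherwise.

The enlarged system therefore has $Z\simeq Y$. Its size is polynomial in $m$, as are the magnitudes and Lipschitz constants of its fields.

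**Step 2: switches.** Treat this entire system as a core with fields $\hat b_i$, and take $\zeta$ from Lemma 6 with $L=1$. For $v\in[0,T)$, let $H_v$ be the field equal to $-\infty$ before time $v$ and $+\infty$ afterwards. A spin in this field satisfies

$$\mathbb P[X(t)=X(T)=1]=\begin{cases}\frac12e^{-t}(1-e^{v-T}+e^{t-T}),&t\le v,\\[2pt] 1-e^{v-t}+\frac12e^{-t},&t\ge v.\end{cases}$$

It follows that $M_{H_v}(t)$ is an affine function of $e^{-t}$ with bounded coefficients, plus

$$\frac{e^v(2-e^{-T})}{q(H_v)}\,(e^{-v}-e^{-t})_+ .$$

The coefficient of this last term lies between $1$ and a constant.

Interpolate each $\hat b_i$ piecewise linearly in the variable $e^{-t}$, on an evenly spaced time grid with polynomially many points. The interpolant is an affine function plus a combination of the functions $(e^{-v}-e^{-t})_+$. For a fine enough grid, we obtain

$$\Big|\hat b_i(t)-U_i-V_ie^{-t}-\sum_vd_{iv}M_{H_v}(t)\Big|\le\zeta/2,$$

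where $v$ ranges over the interior grid points. The coefficients are polynomially bounded and linear in $\hat b_i$.

Give core spin $i$ the field $U_i+V_ie^{-t}$. For each $v$, add $N$ bath spins with field $\Lambda(e^{-v}-e^{-t})$ and couplings $d_{iv}/N$. First choose $N=\mathrm{poly}(m)$ so that (ii) holds. The core then changes each bath field by at most $1$. Since $|e^{-v}-e^{-t}|\ge|t-v|/e$, a bath spin $a$ of type $v$ satisfies

$$\int_0^T|\sigma(h_a^\omega)-\sigma(H_v)|\,dt=O(1/\Lambda).$$

By (5), a large enough $\Lambda=\mathrm{poly}(m)$ ensures (iii) and puts $\log G$ within $1/2$ of $N\sum_v\log q(H_v)$. We also require $\Lambda(e^{-v}-e^{-T})\ge m$ for each $v$. Lemma 6 shows that $Z\simeq Y$ still holds.

**Step 3: timers.** Every field now has the form $U_i+V_ie^{-t}$, including those of the switches. Again treat the whole system as a core.

*For property (I),* use the three constant fields $\beta_g\in\{-B,0,B\}$, and write $\alpha_g=\tanh\beta_g$. A spin in field $\beta_g$ has

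$$\mathbb EX(t)=\alpha_g(1-e^{-t}),\qquad \mathbb E[X(T)\mid X(t)]=e^{t-T}X(t)+\alpha_g(1-e^{t-T}).$$

Therefore

$$2q(\beta_g)M_{\beta_g}(t)=\mathbb E[X(t)(1+X(T))]=e^{t-T}+\alpha_g(1-e^{-t})+\alpha_g^2(1-e^{-t})(1-e^{t-T}).$$

Choose $\mu_{ig}$ by solving the invertible Vandermonde system

$$\sum_g\mu_{ig}=\sum_g\mu_{ig}\alpha_g^2=e^T(U_i+V_i),\qquad \sum_g\mu_{ig}\alpha_g=-V_i-e^T(U_i+V_i).$$

Then $\sum_g2q(\beta_g)\mu_{ig}M_{\beta_g}=U_i+V_ie^{-t}$ and $\sum_g\mu_{ig}(1-\alpha_g^2)=0$. In Lemma 7, this gives $b_i=0$ and $\kappa_i=0$. So $Z\simeq Y$, and all fields belong to $\{-B,0,B\}$.

*For property (II),* note that $M_{H_0}(t)=(2-e^{-t})/q(H_0)-1$. Thus $U_i+V_ie^{-t}=b_i+d_iM_{H_0}(t)$ for polynomially bounded constants $b_i,d_i$. Repeat the argument of Step 2 with core fields $b_i$ and a single group of $N$ bath spins, having couplings $d_i/N$ and a large constant field $\Lambda\ge m$. Again $Z\simeq Y$.

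In this version, each spin has local field at least $m-1$ at time $T$ in state $\mathbf 1$ when it is introduced. Each later bath changes this value by at most its tolerance $\zeta$. Hence $h_i(\mathbf 1)\ge m-2$ in the final system.

**Step 4: norms and precision.** All sizes and grids are chosen independently of $s$, and the parameters are affine in $s$. The three baths give

$$\|J\|_F^2\le6m\eta^2+3m^{-3}\le\frac1{4m}.$$

In version (I), the fields do not depend on $s$. In version (II), they depend on $s$ only through the constant $\eta$ on the clause and reward spins. In both cases, $\|\theta(1)-\theta(0)\|_2\le\sqrt m/2$.

The parameters come from elementary functions and one-dimensional integrals of Lipschitz functions, through operations that amplify errors at most polynomially. They can therefore be computed to any inverse-polynomial accuracy in polynomial time. By (4), the number of rings given $X(T)=\mathbf 1$ has mean $O(r)$, so $\log Z$ is polynomially Lipschitz in $\theta$. We may thus round $\theta(0)$ and $\theta(1)$ to rationals while preserving all the claims. ∎

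### A.3 Proofs of Theorems 2 and 3

Put $w_T=1-e^{-T}$.

**Lemma 8.** *Take a family of Ising models on $r$ spins, with $Z(s)=\mathbb P_s[X(T)=\mathbf 1]$. Append $N_+$ isolated spins with field $\beta$, $N_-$ with field $-\beta$, and any number with field zero. Suppose that $\alpha=\tanh\beta=\Omega(1)$, that $N=N_++N_-$ satisfies $r^4\le N\le\mathrm{poly}(r)$, and that $\lambda\ge1/\mathrm{poly}(r)$. Define*

$$\varphi(w)=N_+\log(1+\alpha w)+N_-\log(1-\alpha w)+\lambda\log(1-w).$$

*If $|\varphi'(w_T)|=O(1)$, then the enlarged family satisfies $p_{\theta(s)}(\mathbf 1)\simeq Z(s)$.*

*Proof.* Let $Z_t$ be the probability that the original spins are at $\mathbf 1$ at time $t$. By (2),

$$2^{n-r}p_{\theta(s)}(\mathbf 1)=\lambda\int_0^\infty e^{\varphi(1-e^{-t})}Z_t\,dt.$$

The function $e^{rt}Z_t$ is a power series in $t$ with nonnegative coefficients, so its logarithm is convex in $\log t$. For $t\le2$, this logarithm lies in $[-r,2r]$. It is therefore $O(r)$-Lipschitz near $T$, and $Z_t=e^{O(1)}Z_T$ whenever $|t-T|\le1/r$.

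The assumption on $\varphi'$ implies $\lambda=O(N)$. We have $\varphi''\le-\alpha^2N/4$ on $[0,1)$, and $|\varphi''|=O(N)$ near $w_T$. So the window $|t-T|\le1/r$ contributes

$$e^{O(1)}\lambda N^{-1/2}e^{\varphi(w_T)}Z_T,$$

which is at least $e^{\varphi(w_T)-O(r)}$ by (4).

Times outside the window with $t\le2N/\lambda$ contribute at most $2Ne^{\varphi(w_T)-\Omega(r^2)}$. Times beyond $2N/\lambda$ contribute at most $2^Ne^{-2N}$. Concavity gives $\varphi(w_T)\ge\varphi(0)-O(1)=-O(1)$, so both contributions are negligible. ∎

**Proof of Theorem 2.** The condition $\epsilon_0<\epsilon^*(B)$ says that $\epsilon_0/(1-\epsilon_0)<\tanh B$. Decrease $B$ slightly to make it rational, and put $\beta=B$. Choose a rational $T\in(0,1]$ so small that

$$\frac{\alpha(1-w_T)}{1+\alpha w_T}>\frac{\epsilon_0}{1-\epsilon_0}.$$

Take version (I) of Proposition 5, and append $N=r^4$ spins, so that $n=r+N$. The derivative

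$$\varphi'(w_T)=\frac{\alpha N_+}{1+\alpha w_T}-\frac{\alpha N_-}{1-\alpha w_T}-\frac\lambda{1-w_T}$$

is negative at $N_+=0$ and, for large $r$, positive at $N_+=N$. It changes by $O(1)$ with each increment of $N_+$. We can therefore find $N_+$ for which Lemma 8 applies. Then $s\mapsto p_{\theta(s)}(\mathbf 1)$ encodes the formula. Choose $c$ so that $n^c\le\sqrt m$, which gives $\|J\|_F\le n^{-c}$.

By (3), $\ell(1)=\Theta(m^2)$ for satisfiable formulas, and $\ell(1)\le-m^3/2$ otherwise. Each of the three tasks now decides satisfiability.

(a) Two likelihood estimates give $\ell(1)$ to error $2\sqrt m$.

(b) A gradient estimate gives $\ell'(s)$ to error $n^c\sqrt m\le m$, and taking medians makes the failure probability exponentially small. Since $\ell''$ is polynomially bounded (Section 2), a Riemann sum of polynomial size gives $\ell(1)$ to error $O(m)$.

(c) By (3), an approximate maximizer has $s=1-O(1/m)$ for satisfiable formulas, and $s=O(1/m)$ otherwise.

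Any of these algorithms thus gives $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$. ∎

**Proof of Theorem 3.** (a) Take version (II) of Proposition 5 and set $n=r^{\lceil5/\gamma\rceil}$. Then $r^5\le\lambda\le(1-2\gamma)n$. Let $\beta=m$ and $N_-=0$, and let $N_+$ be an integer within $1$ of

$$\frac{\lambda(1+\alpha w_T)}{\alpha(1-w_T)}.$$

If $T$ is small enough in terms of $\gamma$, then $r^4\le N_+\le n-r$. Fill the remaining positions with isolated zero-field spins. By Lemma 8, $p_{\theta(s)}(\mathbf 1)$ encodes the formula. Again choose $c$ with $n^c\le\sqrt m$.

Starting from $\mathbf 1$, flip a set $S$ that contains no filler spins. This changes $\mathcal E$ by

$$-2\sum_{i\in S}h_i(\mathbf 1)+2\sum_{i,j\in S}J_{ij}\le-(m-2)|S|.$$

So under $\pi_{\theta(s)}$, all non-filler spins are $+1$ with probability at least $(1+e^{2-m})^{-n}=1-o(1)$. The filler spins are uniform, and their values do not affect $p_{\theta(s)}$.

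Choose $y$ to be uniform on the filler spins and $+1$ elsewhere. For every $s$, its law is within $o(1)$ of $\pi_{\theta(s)}$ in total variation, and $p_{\theta(s)}(y)=p_{\theta(s)}(\mathbf 1)$. Reductions (a) and (b) above now apply, with medians taken over independent draws of $y$.

(b) We use the following result of Hayes (2006). If the Dobrushin influence matrix has operator norm at most $1/2$, then the Gibbs sampler is within $\xi$ of stationarity in total variation after $O(n\log(n/\xi))$ steps, from any start. Here the influences are at most $|J_{ij}|$, so the result applies, and it still applies after fixing any set of spins. The reduction from counting to sampling (Jerrum et al., 1986) then approximates $\pi_\theta(y)$ to relative error $1/n$ in polynomial time.

The same mixing bound and (1) give $\|p_\theta-\pi_\theta\|_1=O(\epsilon n\log n+1/n)=o(1)$. By Markov's inequality, $p_\theta(y)/\pi_\theta(y)\to1$ in probability under $\pi_\theta$. ∎

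### A.4 Proof of Theorem 4

We first record two facts, which are also used in Appendix B. For any function $g$,

$$\sum_xA_\theta(y\mid x)g(x)=\frac2n\sum_i\sigma(y_ih_i(y))\,\frac{g(y^{i\to+})+g(y^{i\to-})}2, \tag{8}$$

where $y^{i\to\pm}$ is $y$ with site $i$ set to $\pm1$. Next, define

$$\psi=\max_{t\ge0}\big[\log(2-e^{-t})-\lambda t/n\big].$$

If $\epsilon\ge\frac12$, then $\psi=0$. If $\epsilon=\frac12-\delta$, the maximum is at $t_*=\log(1/(2\epsilon))$, and

$$\psi=\frac{\mathrm{KL}(\mathrm{Ber}(\epsilon)\,\|\,\mathrm{Ber}(1/2))}{1-\epsilon}\in[2\delta^2,8\delta^2]. \tag{9}$$

Take a 3-CNF formula with three distinct variables in each clause, and $m$ variables and clauses in total. Choose the least $n$ above a large constant for which

$$m\le\frac{\delta^2n}{2\log n}\qquad\text{and}\qquad\delta\le\frac1{200m^2}.$$

Then $n=\mathrm{poly}(m)$. If $\gamma\ge2/5$, the first condition implies the second for large $n$, and so $\delta^2n/\log n=O(m)$.

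Give each variable a spin with field $2n^2$. Divide the remaining spins evenly among the clauses, so that each clause receives at least $n/(2m)$. Give each such spin the local field $n(2+z_1+z_2+z_3)$, where the $z_l\in\{\pm1\}$ are the values of the clause's literals. This field is at least $n$ if the clause holds, and equals $-n$ otherwise. Variable spins always have local field at least $n^2$.

*Unsatisfiable formulas.* Consider the following chain started at $\mathbf 1$. It picks a uniform site $i$, survives with probability $\sigma(y_ih_i(y))$, and then resamples $y_i$ uniformly. Let $S_j$ be the probability that it survives $j$ steps. By (8), $2^n(A_\theta^ju)(\mathbf 1)=2^jS_j$. Hence

$$2^np_\theta(\mathbf 1)=\epsilon\sum_j(1+2\delta)^jS_j,\qquad S_j\le2^{n-j}.$$

In each of the first $j_0=\lfloor n/(4m)\rfloor$ steps, some clause is violated, and at least $n/(4m)$ of its spins are still $+1$. The chain therefore dies with probability at least $1/(5m)$ in each such step, and

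$$S_j\le\exp\big(-\min(j,j_0)/(5m)\big).$$

Since $\delta\le1/(200m^2)$, every term $(1+2\delta)^jS_j$ with $j\le3n$ is at most $1$. The remaining terms sum to at most $1$. Thus $2^np_\theta(\mathbf 1)\le2n$.

*Satisfiable formulas.* Consider the following three events in succession.

1. The variable spins start at a satisfying assignment and do not ring before $t_*\le1$. This has probability at least $(2e)^{-m}$.
2. All clause spins are $+1$ at time $t_*$. This has conditional probability at least $(1-e^{-t_*}/2-e^{-2n})^n$.
3. In the next $1/n$ units of time, each variable spin rings exactly once and chooses $+1$, and no other spin rings. This has conditional probability at least $n^{-m}/(2e)$.

Together they imply $X(t_*+1/n)=\mathbf 1$. The chain stays still for a further time $t'$ with probability at least $e^{-nt'}$, so (2) gives $p_\theta(\mathbf 1)\ge\epsilon e^{-\lambda t}\,\mathbb P[X(t)=\mathbf 1]$ for every $t$. With (9), this yields

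$$2^np_\theta(\mathbf 1)\ge n^{-2m}e^{n\psi}\ge e^{\delta^2n}.$$

An approximation within a factor $e^{\delta^2n/3}$ separates the two cases. For $\gamma\ge2/5$, an algorithm running in time $\exp(o(\delta^2n/\log n))$ would solve 3-SAT in time $2^{o(m)}$. By the sparsification lemma (Impagliazzo et al., 2001), this contradicts the exponential time hypothesis. ∎

## B Correctness of the Sampling Algorithms

**Proof of Theorem 1(a).** Let $\Gamma(y)=\sum_xA_\theta(y\mid x)$. By (8),

$$\Gamma(y)=1+\frac1n\sum_iy_i\tanh h_i(y)\le1+\tanh\|b\|_\infty+\frac{\|Jy\|_1}n\le\Gamma.$$

Put $\rho=(1-\epsilon)\Gamma<1$. Draw $j$ with probability $(1-\rho)\rho^j$, and take $j$ backward steps from $y$. In a backward step from state $z$, select site $i$ with probability $2\sigma(z_ih_i(z))/(n\Gamma)$ and resample it uniformly. With the remaining probability $1-\Gamma(z)/\Gamma$, reject the trial.

A run of length $j$ ending at $y$ is produced with probability

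$$(1-\rho)(1-\epsilon)^jn^{-j}\prod_{\text{updates}}\sigma(xh_i).$$

This is $2^n(1-\rho)/\epsilon$ times its prior probability, so accepted runs have the posterior law. A trial is accepted with probability $2^np_\theta(y)(1-\rho)/\epsilon\ge1-\rho$, and has expected length at most $1/(1-\rho)$. Wald's identity gives the running time. ∎

**Proof of Theorem 1(b).** Let $W=\mathbb E\,2^D$ under the prior. Algorithm 1 proposes any run ending at $y$ with $(2^D/W)\,2^{n-D}=2^n/W$ times its prior probability. So accepted runs have the posterior law, and a trial is accepted with probability $2^np_\theta(y)/W\ge\epsilon/W$.

By time $t$, each site has rung independently with probability $1-e^{-t}$. Splitting the integral at $t=n\log2/\lambda$ gives

$$W=\lambda\int_0^\infty e^{-\lambda t}(2-e^{-t})^n\,dt\le ne^{n\psi}+1\le ne^{8\delta^2n}+1.$$

It remains to implement step 1. Under the prior,

$$\mathbb P[D\ge d]=\prod_{l<d}\frac{n-l}{n-l+\lambda}.$$

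We can therefore compute $W$ and sample $D$ from its law reweighted by $2^D$. Given $D$, we build the sequence in stages $d=0,\dots,D$. In stage $d$, we make a geometric number of visits to uniformly chosen old sites, with continuation probability $(1-\epsilon)d/n$. If $d<D$, we then visit a uniformly chosen new site. This is the correct conditional law, because the number of repeat visits in a stage is independent of how that stage ends. The expected length is at most $(n+1)/\epsilon$, and Wald's identity again gives the running time.

In both samplers, the acceptance probability is a known multiple of $p_\theta(y)$. Counting the trials needed for $O(\xi^{-2})$ acceptances therefore estimates $p_\theta(y)$ to relative error $\xi$, by Chebyshev's inequality. ∎
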